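# First-Order Methods with Summable Residuals for Solving Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform and polynomially increasing averages of Chambolle and Pock's primal-dual algorithm have saddle-point residual $O(1/T)$. We show that the same iterates support a strictly better rate. In the Euclidean setting, weighting iterate $t$ by $t(T+1-t)$ makes the residuals summable over $T$, with a bound that depends only on the dimension and the size of the domain. No strong convexity, error bound, restart or momentum is used. The rate is optimal: every nonincreasing summable sequence is, up to a constant factor, a lower bound for all averages on some problem with two scalar variables. No increasing averaging scheme has our guarantee, even on $2\times2$ matrix games. With weights computed from the iterates, we also obtain summable residuals for bounded Bregman divergences and for mirror prox.

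## 1 Introduction

We consider the convex-concave problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=\langle Kx,y\rangle+f(x)+g(x)-h^*(y),\tag{1}$$

and ask how accurate an average of the iterates of the primal-dual algorithm PD [Chambolle and Pock, 2011, 2016] can be. Kroer [2019] bounded the saddle-point residual $\epsilon_{sad}$ under every increasing averaging scheme, and deduced $O(1/T)$ rates for linear and quadratic weights. Gao et al. [2021] obtained $(q+1)\Omega/T$ for the weights $t^q$, where $\Omega$ measures the size of the domain. Kroer observed that his bound would improve if the iterates approached a solution at a known rate, and left open when this can be justified.

We improve the rate without such a hypothesis. In the Euclidean setting, under the same stepsize condition, the average $\bar z^T$ with weights $t(T+1-t)$ satisfies

$$\epsilon_{sad}(\bar z^T)\le\frac{3\Omega}{2T}\qquad\text{and}\qquad\sum_{T=1}^\infty\ \sup_{T'\ge T}\epsilon_{sad}(\bar z^{T'})\le C_d\,\Omega,\tag{2}$$

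where $C_d$ depends only on the dimension (Theorem 1). In particular, $T\epsilon_{sad}(\bar z^T)\to0$ and $\liminf_T T\log T\,\epsilon_{sad}(\bar z^T)=0$. Theorem 2 gives summability for bounded Bregman divergences and for mirror prox (MP) [Nemirovski, 2004], using weights that depend on the iterates. Theorems 3–5 show that the rate in (2) cannot be improved, that increasing weights cannot give (2), and that $C_d$ must grow with the dimension.

The closest earlier improvements on $O(1/T)$ change the algorithm. Momentum methods attain $o(1/T)$ [Boţ and Nguyen, 2023, Boţ et al., 2024], and the nonstationary method of Tran-Dinh and Zhu [2020] has primal error $o(1/(T\sqrt{\log T}))$ along a subsequence. These results are dimension-free, but they allow an error of $1/(T\log T)$, which (2) excludes. Cai and Zheng [2023] bound the sum of the first $N$ gaps of an accelerated method by $O(\log N)$. Linear rates are available for restarted methods on sharp problems [Applegate et al., 2023], and for cutting-plane methods in fixed dimension. The $1/T$ lower bound of Ouyang and Xu [2021] uses a dimension that grows with $T$, so it is consistent with (2).

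For gradient descent in convex minimization, summability of the error is known [Siegel and Wojtowytsch, 2023]. There one can telescope against a single minimizer. In a saddle-point problem the best response to $\bar z^T$ changes with $T$, and the iterates may circle the solution for a long time. Our main step is to show that every bounded nonexpansive orbit in $\mathbb R^d$ has an approximate period at each time scale, with errors that are summable over the scales.

Several ingredients come from other work. Lemma 3 extends the finite-length property of self-contracted curves, which goes back to Manselli and Pucci [1991]. Its proof adapts an idea of Zolotov [2018]: excessive length forces a large configuration of points with restricted angles. Decomposing an ergodic sum along approximate periods is the device behind the Denjoy–Koksma estimates [Herman, 1979]. Parabolic weights are classical in signal processing [Welch, 1967], and weights that vanish at both ends are known to accelerate quasiperiodic averages [Das and Yorke, 2018]. The weights in Theorem 2 are accuracy certificates in the sense of Nemirovski et al. [2010].

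## 2 Notation

The spaces $\mathcal X,\mathcal Y$ are finite-dimensional, and we write $z=(x,y)$. We assume the following.

- $K$ is linear, and $f$ is convex with $L_f$-Lipschitz gradient on $\mathcal X$.
- $g$ and $h$ are proper, lower semicontinuous and convex.
- $D_x,D_y$ are the Bregman divergences of differentiable, 1-strongly convex functions.
- Problem (1) has a saddle point $z^*$.

Let $Z=\operatorname{dom}g\times\operatorname{dom}h^*$, let $V$ be the linear span of $Z-Z$, and let $d=\dim V\ge1$. For $z,z'\in Z$ define

$$G(z',z)=\mathcal L(x',y)-\mathcal L(x,y'),\qquad\epsilon_{sad}(z')=\sup_{z\in Z}G(z',z).$$

The function $G$ is convex in its first argument, and $G(z',z^*)\ge0$. Given stepsizes $\tau,\sigma>0$, put

$$A(z,z')=\tfrac1\tau D_x(x,x')+\tfrac1\sigma D_y(y,y')-\langle K(x-x'),y-y'\rangle,\qquad\Omega=\sup_{z,z'\in Z}A(z,z').$$

For PD we always impose the stepsize condition of Kroer [2019, Theorem 1]:

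$$A(z,z')\ge L_fD_x(x,x')\qquad\text{for all }z,z'\in Z.\tag{3}$$

In the *Euclidean setting* both divergences are half the squared $\ell_2$ distance. Then $A(z,z')=\frac12|z-z'|^2$, where

$$|u|^2=\langle Mu,u\rangle,\qquad M=\begin{pmatrix}I/\tau&-K^\top\\-K&I/\sigma\end{pmatrix}.$$

Since $Z-Z$ is convex and symmetric, every $u=(u_x,u_y)\in V$ is a positive multiple of one of its elements. Hence (3) gives $|u|^2\ge L_f\|u_x\|_2^2$ on $V$. So $|\cdot|$ is a seminorm on $V$, and $|u|=\|Bu\|_2$ for some linear map $B:V\to\mathbb R^d$.

## 3 Algorithms

We leave the iterations of PD and MP unchanged and alter only how their iterates are combined.

### 3.1 Averaging schemes

*Parabolic averaging* returns

$$\bar z^T=\frac1{S_T}\sum_{t=1}^Tt(T+1-t)\,z^t,\qquad S_T=\frac{T(T+1)(T+2)}6.$$

Because $S_T\bar z^T=\sum_{n=1}^T\sum_{t=1}^ntz^t$, two running sums suffice to maintain it, and $T$ need not be known in advance.

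An *increasing scheme* assigns to each $T$ weights $0\le w_1\le\dots\le w_T$ that sum to one and do not depend on the problem. Uniform, linear and quadratic averaging are examples, as is the last iterate.

### 3.2 Chambolle & Pock's primal-dual algorithm

Starting from $z^0\in Z$, PD computes

$$\begin{aligned}x^{t+1}&=\arg\min_x\ \langle\nabla f(x^t)+K^\top y^t,x\rangle+g(x)+\tfrac1\tau D_x(x,x^t),\\y^{t+1}&=\arg\min_y\ h^*(y)-\langle K(2x^{t+1}-x^t),y\rangle+\tfrac1\sigma D_y(y,y^t).\end{aligned}$$

We use its standard descent inequality.

**Lemma 1** (Chambolle and Pock [2016], proof of Theorem 1). *Under (3), for all $t\ge1$ and $z\in Z$,*

$$G(z^t,z)\le A(z,z^{t-1})-A(z,z^t).$$

For the rest of this subsection we work in the Euclidean setting. Put $R=|z^0-z^*|$ and $E_t=\frac12|z^t-z^*|^2$. Lemma 1 with $z=z^*$ shows that $E_t$ is nonincreasing. The next property is also well known. We prove it in order to cover equality in (3).

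**Lemma 2.** *For all $s,t\ge0$ we have $|z^{t+1}-z^{s+1}|\le|z^t-z^s|$.*

*Proof.* The optimality conditions of the two updates say that

$$M(z^t-z^{t+1})-(\nabla f(x^t),0)\in\big(\partial g(x^{t+1})+K^\top y^{t+1}\big)\times\big(\partial h^*(y^{t+1})-Kx^{t+1}\big).$$

The right side is a monotone operator evaluated at $z^{t+1}$. Let $u=z^t-z^s$, $u^+=z^{t+1}-z^{s+1}$ and $\Delta=\nabla f(x^t)-\nabla f(x^s)$. Monotonicity and the cocoercivity inequality $\|\Delta\|_2^2\le L_f\langle\Delta,u_x\rangle$ give

$$\langle M(u-u^+),u^+\rangle\ge\langle\Delta,u_x\rangle+\langle\Delta,u_x^+-u_x\rangle\ge-\tfrac{L_f}4\|u_x^+-u_x\|_2^2.$$

Therefore $|u|^2-|u^+|^2\ge|u-u^+|^2-\frac{L_f}2\|u_x-u_x^+\|_2^2\ge0$. □

The dimension enters through the following geometric lemma. Set

$$\Lambda_d=\big(30d\,(12d+1)^d\big)^{4d}.$$

**Lemma 3.** *Let $v_{kj}\in\mathbb R^d$ be given for integers $0\le k\le j$, with $v_{kk}=0$, and put $r(k,j)=\|v_{kj}\|_2$. Suppose that*

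$$r(i,j)\le r(k,j)\quad\text{and}\quad r(i,j)\le\|v_{kj}-v_{ki}\|_2\qquad\text{whenever }k\le i\le j.\tag{4}$$

*Then $\sum_{j\ge1}r(j-1,j)\le\Lambda_d\sup_jr(0,j)$.*

*Proof.* For an interval of integers $J=[a,b]$, define

$$\ell(J)=\sum_{a<j\le b}r(j-1,j),\qquad\delta(J)=\max_{j\in J}r(a,j)=\max_{a\le k\le j\le b}r(k,j).$$

The two maxima agree by (4), so $\delta$ is monotone under inclusion.

Let $\theta=1/(3d)$. An *$m$-frame* for $J$ is a list of indices $j_1>\dots>j_m>b$ such that

- (F1) $\delta(J)<\theta\,r(b,j_p)$ for every $p$;
- (F2) for all $k\in J$ and $p<q$,
$$r(k,j_q)\le\theta\,r(k,j_p)\qquad\text{and}\qquad r(k,j_p)-r(j_q,j_p)\le\theta\,r(k,j_q).$$

A frame for $J$ is a frame for every subinterval of $J$. Given a frame, put

$$\mu([a,b])=\sum_{p=1}^m\big(r(a,j_p)-r(b,j_p)\big).$$

Each summand is nonnegative, and $\mu([a,b])=\mu([a,k])+\mu([k,b])$ for $k\in[a,b]$.

Let $P=(12d+1)^d$ and $\Gamma_m=(30dP)^{4d-m}$. We prove by downward induction on $m\le4d$ that every interval with an $m$-frame satisfies

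$$\ell(J)\le\Gamma_m\big(\delta(J)+\mu(J)\big).\tag{5}$$

The case $m=0$, applied to $J=[0,n]$ with $n\to\infty$, is the lemma.

*Step 1: every frame has $m<4d$.* Let $m\ge1$. The vectors $u_p=v_{bj_p}$ are nonzero by (F1). For $p<q$, (4) and (F2) give

$$\|u_p-u_q\|_2\ge r(j_q,j_p)\ge\|u_p\|_2-\theta\|u_q\|_2\ge0.$$

Squaring, and using $\|u_q\|_2\le\theta\|u_p\|_2$, we obtain

$$\langle u_p,u_q\rangle\le\tfrac12\|u_q\|_2^2+\theta\|u_p\|_2\|u_q\|_2\le\tfrac1{2d}\|u_p\|_2\|u_q\|_2.$$

We now apply the polynomial method for spherical codes [Delsarte et al., 1977]. The Gram matrix $(c_{pq})$ of the normalized vectors is positive semidefinite, with trace $m$ and rank at most $d$. Thus $\sum c_{pq}\ge0$ and $\sum c_{pq}^2\ge m^2/d$. Its off-diagonal entries lie in $[-1,\frac1{2d}]$, so

$$2m>\sum_{p,q}(c_{pq}+1)\Big(c_{pq}-\frac1{2d}\Big)\ge\frac{m^2}{2d}.$$

Hence $m<4d$, and (5) is vacuous for $m=4d$. From now on fix $m<4d$ and assume (5) for $m+1$.

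*Step 2: quiet intervals.* Call an interval $J=[a,b]$ with an $m$-frame *quiet* if $\mu([k,b])\le\frac\theta2\delta([k,b])$ for every $k\in J$. We show by induction on $b-a$ that quiet intervals satisfy

$$\ell(J)\le\Gamma'\delta(J),\qquad\text{where }\Gamma'=4P\,\Gamma_{m+1}.\tag{6}$$

Write $\delta=\delta(J)$. If $\delta=0$ then $\ell(J)=0$, so assume $\delta>0$. Let $c\in J$ be the least index with $\delta([c,b])\le\delta/2$. Then $c>a$ and $[c,b]$ is quiet, so $\ell([c,b])\le\Gamma'\delta/2$.

Partition $[a,c-1]$ greedily from the left into maximal consecutive intervals $I$ with $\delta(I)\le\theta\delta/2$. Let $a=a_1<\dots<a_n$ be their left endpoints. Maximality gives $r(a_{l-1},a_l)>\theta\delta/2$. For $l'<l$, (4) then yields

$$\|v_{aa_l}-v_{aa_{l'}}\|_2\ge r(a_{l'},a_l)\ge r(a_{l-1},a_l)>\theta\delta/2.$$

The $n$ points $v_{aa_l}$ lie in a ball of radius $\delta$. Comparing volumes gives $n\le(1+4/\theta)^d=P$.

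Consider one piece $I=[a',b']$. Since $b'<c$, there is $j\in(b',b]$ with $r(b',j)>\delta/2$. Thus $\delta/2<r(k,j)\le\delta$ for all $k\in I$. We claim that appending $j$ gives an $(m+1)$-frame for $I$. Condition (F1) holds because $\delta(I)\le\theta\delta/2<\theta r(b',j)$. Condition (F2) holds because, for $k\in I$ and $p\le m$,

$$r(k,j)\le\delta<\theta r(b,j_p)\le\theta r(k,j_p),$$

$$r(k,j_p)-r(j,j_p)\le\mu(J)\le\theta\delta/2\le\theta r(k,j).$$

Appending $j$ increases $\mu(I)$ by $r(a',j)-r(b',j)\le\delta/2$. So (5) for $m+1$ gives

$$\ell(I)\le\Gamma_{m+1}\big(\theta\delta/2+\theta\delta/2+\delta/2\big)\le\Gamma_{m+1}\delta.$$

The sum $\ell([a,c])$ consists of the $n$ sums $\ell(I)$ and $n$ further terms, each at most $\delta$. Therefore

$$\ell(J)\le P(\Gamma_{m+1}+1)\delta+\Gamma'\delta/2\le\Gamma'\delta,$$

which proves (6).

*Step 3: general intervals.* We prove (5) by induction on $b-a$. If $J$ is quiet, it follows from (6). Otherwise let $k\in J$ be the largest index with $\mu([k,b])>\frac\theta2\delta([k,b])$. Then $k<b$ and $[k+1,b]$ is quiet, so

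$$\ell([k,b])\le(\Gamma'+1)\,\delta([k,b])\le6d(\Gamma'+1)\,\mu([k,b])\le\Gamma_m\,\mu([k,b]).$$

By induction, $\ell([a,k])\le\Gamma_m(\delta(J)+\mu([a,k]))$. Adding the two bounds gives (5). □

This lemma gives the iterates an approximate period at every time scale. Let $s_j=(3^j-1)/2$, so that $s_0=0$ and $s_j=s_{j-1}+3^{j-1}=3s_{j-1}+1$.

**Lemma 4.** *For $j\ge1$ there are integers $n_j\in(3^{j-1}/2,\,3^{j-1}]$ and numbers $e_j\ge0$ such that*

$$|z^{t+n_j}-z^t|\le e_j\quad\text{for all }t\ge s_{j-1},\qquad\qquad\sum_{j\ge1}e_j\le2\Lambda_dR.$$

*Proof.* For $k<j$, let $t_{kj}$ minimize $|z^t-z^{s_k}|$ over the integers $t\in[3^{j-1},3^{j-1}+s_k]$. Put $v_{kj}=B(z^{t_{kj}}-z^{s_k})$ and $v_{kk}=0$, and let $r(k,j)=\|v_{kj}\|_2$. For $i<j$ we have

$$r(i,j)\le|z^t-z^s|\qquad\text{if }0\le s\le s_i\text{ and }3^{j-1}\le t\le3^{j-1}+s.\tag{7}$$

Indeed, advancing both indices by $s_i-s$ does not increase the distance, by Lemma 2, and it produces a pair that competes in the definition of $r(i,j)$.

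Let $k<i<j$. Taking $(s,t)=(s_k,t_{kj})$ in (7) gives the first inequality in (4). We also have $s_k\le t_{ki}\le3^{i-1}+s_{i-1}=s_i$. So we may take $(s,t)=(t_{ki},t_{kj})$, which gives the second. Both inequalities are trivial when $k=i$ or $i=j$.

Now set $n_j=t_{j-1,j}-s_{j-1}$ and $e_j=r(j-1,j)$. Then $(3^{j-1}+1)/2\le n_j\le3^{j-1}$. The first claim follows from Lemma 2. The second follows from Lemma 3, since $r(0,j)\le2R$. □

We can now prove the main result. Its first part allows unbounded domains.

**Theorem 1.** *Run PD in the Euclidean setting with stepsizes satisfying (3), and let $\bar z^T$ be the parabolic average. There are nonincreasing, nonnegative sequences $(\alpha_T)$ and $(\beta_T)$ such that*

$$G(\bar z^T,z)\le\alpha_T+\beta_T\,|z-z^*|\qquad\text{for all }z\in Z,\ T\ge1,$$

$$\sum_{T\ge1}\alpha_T\le6R^2,\qquad\sum_{T\ge1}\beta_T\le864\,\Lambda_dR.$$

*If $\Omega<\infty$, then both bounds in (2) hold, with $C_d=1740\,\Lambda_d$.*

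*Proof.* Let $w_t=t(T+1-t)$. The right side of Lemma 1 equals

$$E_{t-1}-E_t+\langle M(z^t-z^{t-1}),z-z^*\rangle.$$

Convexity of $G(\cdot,z)$ and the Cauchy–Schwarz inequality on $V$ give

$$S_T\,G(\bar z^T,z)\le\sum_{t=1}^Tw_t(E_{t-1}-E_t)+|U_T|\,|z-z^*|,\qquad U_T=\sum_{t=1}^Tw_t(z^t-z^{t-1}).\tag{8}$$

To bound $U_T$, define for integers $a,b\ge0$

$$Q(a,b)=\sum_{i=0}^{a-1}(z^{i+b}-z^i)=\sum_{i=0}^{a+b-1}z^i-\sum_{i=0}^{a-1}z^i-\sum_{i=0}^{b-1}z^i.$$

This function is symmetric, and it vanishes when either argument is zero. Exactly $w_t$ pairs $(i,i')$ satisfy $0\le i<t\le i'\le T$. Hence

$$U_T=\sum_{0\le i<i'\le T}(z^{i'}-z^i)=\sum_{b=1}^TQ(T+1-b,\,b).\tag{9}$$

Suppose $1\le a\le b$, and choose $j\ge1$ with $s_j\le b<s_{j+1}$. Then $b-n_j\ge s_{j-1}$ and $a\le3s_j$, so Lemma 4 gives

$$|Q(a,b)-Q(a,b-n_j)|\le\sum_{i=0}^{a-1}|z^{i+b}-z^{i+b-n_j}|\le3s_je_j.$$

Starting from any $a,b\le T$, apply this reduction to the larger argument repeatedly, using symmetry, until one argument is zero. The range $[s_j,s_{j+1})$ has length $3^j<6n_j$, so each argument is reduced at most six times while it lies in that range. Consequently

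$$|Q(a,b)|\le36\sum_{j:\,s_j\le T}s_je_j.\tag{10}$$

Insert (9) and (10) into (8), and use $w_t\le tT$ and $S_T\ge T^3/6$. The claimed bound on $G$ follows with

$$\alpha_T=6\sum_{t\ge1}\frac{t\,(E_{t-1}-E_t)}{\max(t,T)^2},\qquad\beta_T=216\sum_{j\ge1}\frac{s_je_j}{\max(s_j,T)^2}.$$

Both sequences are nonincreasing. For every integer $s\ge1$ we have $\sum_{T\ge1}s/\max(s,T)^2\le2$. Therefore

$$\sum_T\alpha_T\le12E_0=6R^2,\qquad\sum_T\beta_T\le432\sum_je_j\le864\Lambda_dR.$$

Now let $\Omega<\infty$. Both $R$ and $|z-z^*|$ are at most $\sqrt{2\Omega}$. So $\sup_{T'\ge T}\epsilon_{sad}(\bar z^{T'})\le\alpha_T+\sqrt{2\Omega}\,\beta_T$, and these bounds sum to at most $(12+1728\Lambda_d)\Omega\le C_d\Omega$.

Finally, $w_t$ rises and then falls, with $w_0=w_{T+1}=0$. Lemma 1, summation by parts and $0\le A\le\Omega$ give

$$S_T\,G(\bar z^T,z)\le\sum_{t=0}^T(w_{t+1}-w_t)A(z,z^t)\le\Omega\max_tw_t\le\frac{\Omega(T+1)^2}4.$$

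Dividing by $S_T$ yields $\epsilon_{sad}(\bar z^T)\le3\Omega/(2T)$. □

A nonincreasing summable sequence is $o(1/T)$, and it cannot eventually exceed $c/(T\log T)$ for any $c>0$. This gives the two consequences stated after (2).

The constant $C_d=\exp(O(d^2\log(2d)))$ is very large, so in high dimension summability should be read as an asymptotic guarantee. The dimension-free bound $3\Omega/(2T)$ holds at every $T$. It compares with $2\Omega/T$ for linear and $3\Omega/T$ for quadratic averaging in Gao et al. [2021].

### 3.3 Mirror prox and general divergences

Lemma 2 is not available for general divergences or for MP. In these cases we obtain summability by choosing the weights from the iterates.

For MP, let $Z$ be a product of two compact convex sets, of dimension $d$. Let $\phi$ be convex-concave on $Z$, with $L$-Lipschitz field $F=(\nabla_x\phi,-\nabla_y\phi)$. Let $D_z$ be the Bregman divergence of a 1-strongly convex function on $Z$, and put $A=LD_z$. Define $G$ with $\phi$ in place of $\mathcal L$, and define $\Omega$ from $A$ as before. MP computes

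$$\hat z^t=\arg\min_{z\in Z}\langle F(z^{t-1}),z\rangle+A(z,z^{t-1}),\qquad z^t=\arg\min_{z\in Z}\langle F(\hat z^t),z\rangle+A(z,z^{t-1}).$$

Nemirovski [2004] shows that

$$G(\hat z^t,z)\le A(z,z^{t-1})-A(z,z^t)\qquad\text{for all }z\in Z.\tag{11}$$

By Lemma 1, PD satisfies (11) with $\hat z^t=z^t$. For both algorithms the right side is affine in $z$. We therefore have affine functions

$$\Phi_k(z)=A(z,z^{2^k-1})-A(z,z^0),\qquad H_k=\Phi_{k-1}-\Phi_k,$$

which extend to the closure $\bar Z$.

Let $\tilde z^k$ be the uniform average of $\hat z^t$ over $2^{k-1}\le t<2^k$. After iteration $2^k-1$, *block averaging* finds a probability vector $\nu\in\mathbb R^k$ attaining

$$\gamma_k=\min_\nu\max_{z\in\bar Z}\sum_{j=1}^k\nu_j\,2^{1-j}H_j(z).$$

It returns $\bar z^T=\sum_j\nu_j\tilde z^j$ for $2^k-1\le T\le2^{k+1}-2$. Over $T$ iterations this requires $O(\log T)$ stored vectors and $O(\log T)$ convex programs, each in $O(\log T)$ variables.

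The analysis uses a lemma on nested convex sets. Its recursion on hyperplanes is in the spirit of Bansal et al. [2018].

**Lemma 5.** *Let $W_1\supseteq\dots\supseteq W_n$ be nonempty compact convex sets in a $d$-dimensional normed affine space. Let $\Phi_0,\dots,\Phi_n$ be affine and $\kappa$-Lipschitz, and suppose $H_k=\Phi_{k-1}-\Phi_k\ge0$ on $W_k$. Then for every $u\in W_n$,*

$$\sum_{k=1}^n\max_{W_k}H_k\le4^d(\Phi_0-\Phi_n)(u)+\rho_d\,\kappa\operatorname{diam}W_1,\qquad\rho_d=4(8^d-4^d).$$

*Proof.* We use induction on $d$. For $d=0$ the sum telescopes.

Let $d\ge1$ and $\delta_i=2^{-i}\operatorname{diam}W_1$ for $i\ge0$. If $W_k$ is a single point, then $\max_{W_k}H_k\le4^dH_k(u)$. Group the other indices into consecutive runs according to the value of $i$ for which $\operatorname{diam}W_k\in(\delta_i/2,\delta_i]$.

Consider one run $a<k\le b$. Choose $p,q\in W_b$ with $\|p-q\|>\delta_i/2$, and a linear functional $\xi$ of norm one with $\xi(p-q)=\|p-q\|$. Let $c=(p+q)/2$ and $\Pi=\{z:\xi(z-c)=0\}$.

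Take $z\in W_k$, and suppose $\xi(z-c)\ge0$. The other case is symmetric, with $p$ in place of $q$. The point $z'=sz+(1-s)q$ lies in $W_k\cap\Pi$ for

$$s=\xi(c-q)/\xi(z-q)\in[1/4,1].$$

Since $H_k\ge0$ on $W_k$, we have $H_k(z')\ge H_k(z)/4$. The induction hypothesis for the sets $W_k\cap\Pi$, at their common point $c$, now gives

$$\sum_{a<k\le b}\max_{W_k}H_k\le4^d(\Phi_a-\Phi_b)(c)+4\rho_{d-1}\kappa\delta_i\le4^d(\Phi_a-\Phi_b)(u)+(2\cdot4^d+4\rho_{d-1})\kappa\delta_i.$$

Sum over the runs and the single-point indices. The result follows from $\sum_i\delta_i\le2\operatorname{diam}W_1$ and $\rho_d=4^{d+1}+8\rho_{d-1}$. □

**Theorem 2.** *Suppose that $Z$ is bounded and $\Omega<\infty$. For MP, and for PD under (3), block averaging satisfies*

$$\sum_{T=1}^\infty\ \sup_{T'\ge T}\epsilon_{sad}(\bar z^{T'})\le16\cdot8^d\,\Omega.$$

*Proof.* By (11) and convexity, $0\le\epsilon_{sad}(\bar z^T)\le\gamma_k$ for the $2^k$ values of $T$ associated with $k$. The sequence $\gamma_k$ is nonincreasing, so it suffices to bound $\sum_k2^k\gamma_k$.

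Let $W_k=\{z\in\bar Z:H_j(z)\ge0\text{ for all }j\le k\}$. By the minimax theorem there is $u_k\in\bar Z$ with $2^{1-j}H_j(u_k)\ge\gamma_k\ge0$ for all $j\le k$. Hence $u_k\in W_k$ and $2^k\gamma_k\le2\max_{W_k}H_k$.

Use the norm whose unit ball is $\bar Z-\bar Z$. Then $\operatorname{diam}W_1\le1$. Each $\Phi_k$ takes values in $[-\Omega,\Omega]$ on $\bar Z$, so it is $2\Omega$-Lipschitz. Since $\Phi_0=0$, Lemma 5 gives, for every $n$,

$$\sum_{k=1}^n2^k\gamma_k\le2\big(4^d\Omega+2\rho_d\Omega\big)\le16\cdot8^d\,\Omega.\qquad\square$$

The hypothesis $\Omega<\infty$ is the one under which Gao et al. [2021] obtain $O(1/T)$. It excludes the entropy distance on the full simplex. We do not know whether fixed weights suffice in Theorem 2.

## 4 Worst-case examples

We give three families of problems that delimit Theorem 1. In each, PD runs in the Euclidean setting with $f=0$, $\tau=\sigma=1$ and $\|K\|\le1$, so (3) holds. Each of the two domains has diameter at most 2, so $\Omega\le8$.

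### 4.1 Scalar problems

The first family shows that summability is the exact rate.

**Theorem 3.** *Let $a_1\ge a_2\ge\dots\ge0$ with $\sum_ta_t\le1$. There is a problem with $\mathcal X=\mathcal Y=\mathbb R$ on which, for every $T$, every convex combination $\bar z$ of $z^1,\dots,z^T$ has $\epsilon_{sad}(\bar z)\ge a_T$.*

*Proof.* Let $K=1$ and $z^0=(0,0)$. Let $h^*$ be the indicator function of $[0,2]$, and let

$$g(x)=-\sum_{i\ge1}a_i\min(x,a_i)\quad\text{on }[0,1],\qquad g=+\infty\text{ elsewhere}.$$

Put $b_t=\sum_{i\le t}a_i$. At $x=a_t$, the convex function $-a_i\min(x,a_i)$ has subgradient $-a_i$ if $i\le t$, and subgradient $0$ if $i>t$. Thus $-b_t\in\partial g(a_t)$.

Suppose $y^{t-1}-x^{t-1}=b_{t-1}$, as is the case for $t=1$. The primal update is characterized by $x^{t-1}-y^{t-1}-x^t\in\partial g(x^t)$, so $x^t=a_t$. The dual update projects $y^{t-1}+2x^t-x^{t-1}=b_t+a_t$ onto $[0,2]$, where it already lies. So $y^t-x^t=b_t$, and by induction $x^t=a_t$ for all $t\ge1$.

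It follows that $\bar x\ge a_T$. Since $g(\bar x)\ge-\bar x$,

$$\epsilon_{sad}(\bar z)\ge\mathcal L(\bar x,2)-\mathcal L(0,\bar y)=2\bar x+g(\bar x)\ge a_T.\qquad\square$$

### 4.2 Matrix games

For $\theta\in(0,1]$, consider $\mathcal L(x,y)=(\sin\theta)\,xy$ on $[-1,1]^2$ with $z^0=(1,0)$. This is a scaled game of matching pennies. Without projections, one PD step multiplies the complex number $\zeta=x+\mathrm ie^{\mathrm i\theta}y$ by $\lambda=e^{\mathrm i\theta}\cos\theta$. Hence $\zeta^t=\lambda^t$, or equivalently

$$x^t=\cos^{t-1}\!\theta\,\cos((t-1)\theta),\qquad y^t=\cos^{t-1}\!\theta\,\sin(t\theta).\tag{12}$$

These points lie in $[-1,1]^2$, so they are the actual iterates. Since $|\lambda-1|=\sin\theta$, any average satisfies

$$\epsilon_{sad}(\bar z)=\sin\theta\,(|\bar x|+|\bar y|)\ge|(\lambda-1)\bar\zeta|.\tag{13}$$

In this subsection $|\cdot|$ denotes the ordinary modulus.

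**Theorem 4.** *For every increasing scheme and every $N\ge10$, there is $\theta\in(0,1]$ such that*

$$\sum_{T=1}^N\epsilon_{sad}(\bar z^T)\ge\frac{\ln N}{20}-1.$$

*Proof.* Let $\eta=(10N)^{-1/2}$, and draw $\theta$ uniformly from $(0,\eta]$. Fix $T$ with $1/\eta\le T\le N$. With $w_0=0$, put $c_n=w_{T-n+1}-w_{T-n}\ge0$ for $1\le n\le T$. Then $\sum_nnc_n=1$, and summing geometric series gives

$$(\lambda-1)\bar\zeta=\lambda^{T+1}\sum_{n=1}^Tc_n(1-\lambda^{-n}).$$

From $\cos^n\theta\ge1-n\eta^2/2$ we obtain $|\lambda|^{T+1}\ge0.9$ and $|\lambda^{-n}-e^{-\mathrm in\theta}|\le n\eta^2$. Replacing $\lambda^{-n}$ by $e^{-\mathrm in\theta}$ therefore changes the sum by at most $\eta^2\le1/(10T)$.

With $u=n\eta$, the real and imaginary parts of $\mathbb E[1-e^{-\mathrm in\theta}]$ add up to

$$\Big(1-\frac{\sin u}u\Big)+\frac{1-\cos u}u\ \ge\ \frac{\min(u,1)}3\ \ge\ \frac n{3T}.$$

For the first inequality, both terms are nonnegative, the second is at least $u/3$ when $u\le2$, and the first is at least $1/2$ when $u\ge2$. By (13),

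$$\mathbb E\,\epsilon_{sad}(\bar z^T)\ge0.9\Big(\frac1{3\sqrt2\,T}-\frac1{10T}\Big)\ge\frac1{10T}.$$

Since $\lceil1/\eta\rceil\le5\sqrt N$, the expected sum over $T$ is at least $\frac1{10}(\frac12\ln N-\ln5)$. Some $\theta$ attains at least the expectation. □

Thus the $O(\log N)$ cumulative residual implied by the bounds of Kroer [2019] is optimal among increasing schemes. On the same games, parabolic averaging has cumulative residual bounded by an absolute constant.

The separation persists for the standard stepsizes $\tau=\sigma=1/\|K\|$. To see this, append a decoupled pair of variables in $[-1,1]^2$ with coupling 1, started at the origin. This makes $\|K\|=1$ and leaves every residual unchanged.

### 4.3 Bilinear problems in high dimension

The last family shows that no choice of weights removes the dimension from (2).

**Theorem 5.** *For every $m\ge1$ there is a problem with $d=2m$ on which any convex combinations $\bar z^T$ of $z^1,\dots,z^T$ satisfy $\sum_T\epsilon_{sad}(\bar z^T)\ge\sqrt m/6$.*

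*Proof.* Let $\mathcal L(x,y)=\sum_{i=1}^m\sin(2^{-i})\,x_iy_i$ on the product of two Euclidean unit balls. Start from $x^0=(1,\dots,1)/\sqrt m$ and $y^0=0$. Without projections, coordinate pair $i$ follows (12) with $\theta=2^{-i}$, scaled by $1/\sqrt m$. These points stay in the balls, so they are the actual iterates.

For $1\le t\le2^i$ we have $\cos^{t-1}\theta\ge3/4$ and $\cos((t-1)\theta)\ge1/2$. Hence $x_i^t\ge3/(8\sqrt m)$. Also $\sin\theta\ge8\theta/9$. So for $2^{i-1}<T\le2^i$,

$$\epsilon_{sad}(\bar z^T)\ge\|K\bar x^T\|_2\ge\sin(2^{-i})\,\bar x_i^T\ge\frac{2^{-i}}{3\sqrt m}.$$

Each $i\le m$ therefore contributes at least $1/(6\sqrt m)$ to the sum. □

The best constant in (2) thus lies between order $\sqrt d$ and $\exp(O(d^2\log(2d)))$. We leave its true growth open.
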